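# A converse to the quantile inequality: risk aggregation and risk sharing within a factor of two

Claude

*Autonomous unpublished manuscript*

## Abstract

The inequality of Embrechts, Liu and Wang for the Range-Value-at-Risk (RVaR) bounds average quantiles of a sum by those of its summands. Letting the levels increase along the range of integration gives the Thompson–Freede inequalities, which are linear in the quantile functions and hold under any dependence. We prove a converse. If given marginal distributions and a target distribution satisfy these inequalities, then a single dependence structure makes the sum reach every threshold with at least half of the target probability. Nothing is assumed about densities, moments or the number of risks. No system of valid linear quantile inequalities achieves a constant below two for all numbers of risks, and the RVaR inequalities alone achieve no such constant at all. It follows that the convolution bound on the worst-case Value-at-Risk is sharp up to a factor of two in the level, for arbitrary marginals. For bounded risks and arbitrary monotone law-determined risk measures, the optimal value of risk sharing lies between the values of one relaxation at the given and at halved levels. For distortion risk measures, this relaxation is an infinite-dimensional linear program.

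## 1 Introduction

### 1.1 Quantile inequalities and their converse

Risk aggregation and risk sharing both depend on which distributions of $X_1,\dots,X_n$ are compatible with which distributions of their sum. In aggregation the marginals are given and the dependence is unknown. In sharing the sum is given and the agents choose the summands.

A basic tool for both problems is Theorem 1 of Embrechts, Liu and Wang (2018). With a common parameter $\beta$, it reads

$$
\mathrm{RVaR}_{\alpha_1+\dots+\alpha_n,\beta}\Big(\sum_{i=1}^n X_i\Big)\le\sum_{i=1}^n \mathrm{RVaR}_{\alpha_i,\beta}(X_i). \tag{1}
$$

It solves the risk sharing problem for RVaR agents, and it underlies the convolution bound of Blanchet et al. (2025) on the worst-case Value-at-Risk (VaR).

Inequality (1) is a necessary condition, and the resulting bounds are known to be attained only for special preferences or special marginals. This leaves three questions. How far from the truth can (1) be? Which inequalities are missing? How much can inequalities of this kind determine at all? We answer them on the scale of tail probabilities, which is the scale on which regulatory levels are set.

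### 1.2 Contribution and structure of the paper

Section 2 fixes the terminology. In Section 3 we replace each constant $\alpha_i$ in (1) by an increasing function. The resulting inequalities are necessary (Theorem 1). Our main result, Theorem 2, is that they are sufficient up to a factor of two in probability, for arbitrary marginals and with one coupling for all levels. Theorem 3 shows that no valid linear system improves this factor uniformly in $n$, and that (1) alone gives no factor independent of $n$.

Section 4 applies the converse to aggregation, and Section 5 applies it to risk sharing without convexity. Section 6 discusses implications and limitations. Theorem 2 is proved in Section 7, and the remaining proofs are in the Appendices.

### 1.3 Related literature

Worst-case quantiles of a sum of two risks were found by Makarov (1981) and Rüschendorf (1982). For more risks, the duality of Kellerer (1984) describes the attainable sums exactly, but in terms of arbitrary test functions. Embrechts and Puccetti (2006) obtain bounds from piecewise linear test functions. The set of attainable sums is studied by Bernard et al. (2014), and already for finitely supported marginals the membership problem is NP-hard (Haus (2015)).

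The closest sharpness results are those of Wang and Wang (2016), Blanchet et al. (2025) and Liu et al. (2025). They are exact, but for $n\ge3$ they need structure such as monotone densities or mutual exclusivity. Kalton and Sukochev (2008) use inequalities of type (1) to describe approximately the convex hull of the rearrangements of one function, without fixing the number of summands. For risk sharing with non-convex distortion risk measures, see Weber (2018) and Ghossoub et al. (2025).

The inequalities of Theorem 1 are due to Thompson and Freede (1971), for eigenvalues of Hermitian matrices. They belong to Horn's system; see Fulton (2000), and Johnston and McSwiggen (2024) for its continuous form. We claim no novelty for their validity.

For a single threshold, our converse is a probabilistic counterpart of the integrality gap of two for knapsack-cover inequalities. That gap is due to Carr et al. (2000), and Fielbaum et al. (2020) treat nonlinear costs. The example in Theorem 3 (i) is of the kind used in that literature. Capping the cost of an item before rounding is also a standard device; see Lenstra et al. (1990). The new step is to serve all thresholds with one coupling, which is where the inequalities with constant levels fail.

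## 2 Risk measures, quantile functions, and basic terminology

The probability space is atomless, and positive values are losses. The words increasing and decreasing are used in the weak sense. For $u\in(0,1)$, write

$$
q_X(u)=\mathrm{VaR}_u(X)=\inf\{x\in\mathbb R:\mathbb P(X>x)\le u\},
$$

so that small levels refer to the far tail. A *quantile function* is a decreasing, right-continuous function $q:(0,1)\to\mathbb R$. The RVaR of Cont et al. (2010) is

$$
\mathrm{RVaR}_{\alpha,\beta}(X)=\frac1\beta\int_0^\beta q_X(t+\alpha)\,dt .
$$

A *coupling* of quantile functions $q_1,\dots,q_n$ is a random vector $(X_1,\dots,X_n)$ with $q_{X_i}=q_i$ for all $i$. Its sum is denoted by $S$.

We identify a monotone law-determined risk measure $\rho$ with an increasing functional of the quantile function, and write $\rho(X)=\rho(q_X)$. Distortion risk measures are linear in $q_X$. The version of $\rho$ *at halved levels* is

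$$
\hat\rho(q)=\rho\big(q(\cdot/2)\big).
$$

This is a tail risk measure in the sense of Liu and Wang (2021). The operation sends $\mathrm{VaR}_\alpha$ to $\mathrm{VaR}_{\alpha/2}$ and $\mathrm{RVaR}_{\alpha,\beta}$ to $\mathrm{RVaR}_{\alpha/2,\beta/2}$.

## 3 Quantile inequalities and their converse

In (1), risk $i$ ignores its largest values up to probability $\alpha_i$, and the sum ignores the total of these probabilities. We allow further probability to be skipped as the integration proceeds.

**Definition 1.** A *schedule* consists of a number $\beta>0$ and increasing step functions $a_1,\dots,a_n:(0,\beta]\to(0,1)$. Write $a=\sum_{i=1}^n a_i$.

Let $q_1,\dots,q_n$ be quantile functions and $p\in(0,1]$. A decreasing, right-continuous function $g:(0,p)\to\mathbb R$ is *admissible* for $q_1,\dots,q_n$ if

$$
\int_0^\beta g\big(t+a(t)\big)\,dt\le\sum_{i=1}^n\int_0^\beta q_i\big(t+a_i(t)\big)\,dt \tag{2}
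$$

for every schedule with $\beta+a(\beta)<p$.

All integrands in (2) are bounded, so no moments are needed. Constant schedules give (1).

**Theorem 1.** *For any random variables $X_1,\dots,X_n$ with sum $S$, the function $q_S$ is admissible for $q_{X_1},\dots,q_{X_n}$.*

The following converse is the main result of the paper.

**Theorem 2.** *Let $q_1,\dots,q_n$ be arbitrary quantile functions, let $p\in(0,1]$, and let $g:(0,p)\to\mathbb R$ be admissible. Then there is a coupling of $q_1,\dots,q_n$ such that*

$$
\mathbb P\big(S\ge g(\gamma)\big)\ge\frac\gamma2\quad\text{and}\quad \mathrm{VaR}_{\gamma/2}(S)\ge g(\gamma)\qquad\text{for all }\gamma\in(0,p). \tag{3}
$$

If $g=q_X$ for a target risk $X$, then (3) says that $\mathbb P(S\ge x)\ge\frac12\mathbb P(X\ge x)$ for all $x\in\mathbb R$. For comparison, letting $\beta\downarrow0$ in (1) gives $g(\gamma)\le\sum_i q_i(\gamma/n)$, so the comonotonic coupling achieves the factor $n$. Theorem 2 replaces $n$ by 2.

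The next theorem shows that neither the constant nor the use of non-constant schedules can be avoided.

**Theorem 3.**

*(i) Let $n\ge3$ and $p\in(0,1]$, and set*

$$
q_1=\dots=q_n=\Big(1-\frac1n\Big)\mathbb 1_{(0,\,p/(n-1))},\qquad g=\mathbb 1_{(0,p)}.
$$

*Then $(q_1,\dots,q_n,g)$ is an average of $n$ tuples of the form $(q_{X_1},\dots,q_{X_n},q_S)$. Nevertheless, every coupling of $q_1,\dots,q_n$ satisfies $\mathbb P(S\ge1)\le p/(2-2/n)$.*

*(ii) For every $C>0$, there exist $n$ and bounded quantile functions $q_1,\dots,q_n,g$ with the following properties. Inequality (2) holds for all constant schedules with $\beta+a<1$, and every coupling has $\mathbb P(S\ge g(\gamma))<\gamma/C$ for some $\gamma\in(0,1)$.*

The tuple in (i) satisfies every inequality that is linear in the quantile functions and valid for all random vectors. Hence no system of such inequalities has a converse with a constant below $2-2/n$. In the worst case over $n$, the explicit family (2) is as informative as all valid linear quantile inequalities together.

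Since (2) also holds for eigenvalues, the converse compares sums of matrices with sums of random variables.

**Corollary 1.** *Let $A_1,\dots,A_n$ be Hermitian $N\times N$ matrices whose sum has eigenvalues $s_1\ge\dots\ge s_N$. There are random variables $X_i$, each uniformly distributed on the list of eigenvalues of $A_i$, such that*

$$
\mathbb P\Big(\sum_{i=1}^nX_i\ge s_k\Big)\ge \frac{k}{2N},\qquad k=1,\dots,N.
$$

*No constant below 2 works for all $n$ and $N$.*

## 4 Risk aggregation with arbitrary marginals

Fix $q_1,\dots,q_n$ and $p\in(0,1)$. The convolution bound is

$$
B(p)=\inf\Big\{\sum_{i=1}^n\mathrm{RVaR}_{\alpha_i,\beta}(q_i):\ \alpha_1,\dots,\alpha_n,\beta>0,\ \sum_{i=1}^n\alpha_i+\beta<p\Big\}.
$$

It is finite, and by continuity and monotonicity it agrees with the bound of Blanchet et al. (2025). Every coupling satisfies $\mathrm{VaR}_p(S)\le B(p)$.

Since $a_i(t)\le a_i(\beta)$, the right side of (2) is at least $\beta B(p)$ whenever $\beta+a(\beta)<p$. Thus the constant $B(p)$ is admissible on $(0,p)$, and Theorem 2 gives the following result.

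**Corollary 2.** *For arbitrary marginals and $p\in(0,1)$, some coupling satisfies $\mathbb P(S\ge B(p))\ge p/2$. Consequently,*

$$
B(p)\le\sup_{\text{couplings}}\mathrm{VaR}_\alpha(S)\le B(\alpha)\qquad\text{whenever }0<2\alpha<p<1 .
$$

The marginals of Theorem 3 (i) have $B(p)\ge1$. Hence, at each level $p$, the fraction $1/2$ is the best that holds for all $n$.

A risk measure that involves several levels requires one coupling to be unfavourable at all of them. Theorems 1 and 2 give this directly.

**Corollary 3.** *For arbitrary marginals and any monotone law-determined risk measure $\rho$,*

$$
\sup_{\text{couplings}}\rho(S)\ \le\ \sup\{\rho(g): g\text{ admissible on }(0,1)\}\ \le\ \sup_{\text{couplings}}\hat\rho(S).
$$

## 5 Risk sharing with arbitrary law-determined preferences

Let $X$ be a total risk, and assume that there is a uniform random variable independent of $X$. An *allocation* of $X$ is a vector $(X_1,\dots,X_n)$ with sum $X$. Suppose that agent $i$ specifies a limit $q_i(\gamma)$ on her VaR at each level $\gamma$.

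**Theorem 4.** *Let $q_1,\dots,q_n$ be quantile functions.*

*(i) If an allocation of $X$ satisfies $\mathrm{VaR}_\gamma(X_i)\le q_i(\gamma)$ for all $i$ and $\gamma$, then $q_X$ is admissible for $q_1,\dots,q_n$.*

*(ii) If $q_X$ is admissible for $q_1,\dots,q_n$, then an allocation of $X$ satisfies $\mathrm{VaR}_\gamma(X_i)\le q_i(\gamma/2)$ for all $i$ and $\gamma$. It can be chosen bounded if $X$ and the $q_i$ are bounded.*

Now let $X$ be bounded, and let $\rho_1,\dots,\rho_n$ be real-valued, monotone and law-determined on the bounded random variables. The inf-convolution $\square_{i=1}^n\rho_i(X)$ is the infimum of $\sum_i\rho_i(X_i)$ over bounded allocations. Define its relaxation by

$$
V(\rho_1,\dots,\rho_n;X)=\inf\Big\{\sum_{i=1}^n\rho_i(q_i):\ q_1,\dots,q_n\text{ bounded, } q_X\text{ admissible for }q_1,\dots,q_n\Big\}.
$$

No dependence structure appears in this problem, and its constraints are linear. For distortion risk measures of any shape, its objective is linear too. Theorem 4 immediately yields the following bounds.

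**Corollary 4.** *Under these assumptions,*

$$
V(\rho_1,\dots,\rho_n;X)\ \le\ \mathop{\square}_{i=1}^n\rho_i(X)\ \le\ V(\hat\rho_1,\dots,\hat\rho_n;X)\ \le\ \mathop{\square}_{i=1}^n\hat\rho_i(X).
$$

For $\rho_i=\mathrm{RVaR}_{\alpha_i,\beta_i}$ with $\sum_i\alpha_i+\max_i\beta_i<1$, the first inequality is an equality. This follows from constant schedules and Theorem 2 of Embrechts, Liu and Wang (2018).

*Remark 1.* Theorem 4 also limits what further inequalities can add. Suppose that monotone law-determined risk measures satisfy $\rho(\sum_iX_i)\le\sum_i\rho_i(X_i)$ for all bounded $X_i$. Then $\rho(g)\le\sum_i\hat\rho_i(q_i)$ whenever $g,q_1,\dots,q_n$ are bounded and $g$ is admissible on $(0,1)$. Thus each such inequality is a consequence of (2), once the levels on its right side are halved.

## 6 Summary and discussions

### 6.1 Summary of main results

The inequalities (2) are necessary for a target distribution to be that of a sum with given marginals. They are sufficient for half of its tail to be attained at all thresholds at once. For a single threshold, the RVaR inequality already has this property. For all thresholds together it does not, and increasing schedules supply what is missing.

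### 6.2 Implications and limitations

Consider a capital requirement computed from the convolution bound at level $0.5\%$. Whatever the marginals, there is a dependence structure under which the loss reaches that capital with probability at least $0.25\%$. Similarly, if a group's total risk satisfies (2) for given VaR limits on its subsidiaries, then the group can meet those limits with at most twice the permitted exceedance probabilities.

The converse is one-sided. It gives tail domination, not equality of distributions, and so it does not decide joint mixability. We do not determine the best constant for a fixed $n$, nor whether halving is necessary in Corollary 4 for distortion risk measures. We also make no claim about the computational cost of checking (2).

## 7 Proof of the main result

We first treat finite lists. Fix $m\le N$, lists $x_{i,1}\ge\dots\ge x_{i,N}$ for $i=1,\dots,n$, and targets $s_1\ge\dots\ge s_m$. For a word $e=(e_1,\dots,e_m)\in\{0,1,\dots,n\}^m$, put

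$$
j_i(k)=\#\{l\le k: e_l\in\{0,i\}\}.
$$

Thus the letter $i\ge1$ uses the next entry of list $i$, and the letter $0$ uses the next entry of every list. In Lemmas 1–3 we assume that

$$
\sum_{k:\,e_k=0}\Big(s_k-\sum_{i=1}^n x_{i,j_i(k)}\Big)\le0\qquad\text{for every word } e. \tag{4}
$$

If the $t$-th zero stands at position $k$ and is preceded by $b_i(t)$ letters $i$, then

$$
j_i(k)=t+b_i(t),\qquad k=t+\sum_{i=1}^nb_i(t). \tag{5}
$$

So (4) is the discrete form of (2).

Lemma 1 converts (4) into an inequality for 1-Lipschitz test functions. Lemma 2 superposes these inequalities to handle arbitrary test functions, at the cost of a factor of two. Lemma 3 obtains the coupling by duality.

**Lemma 1.** *Let $w:\mathbb R\to[0,\infty)$ be increasing and 1-Lipschitz. Let $K\subset\mathbb R$ be finite and nonempty, let $y_1,\dots,y_n:K\to\mathbb R$ be increasing, and write $Y=\sum_iy_i$. Define*

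$$
\psi_i(x)=\min_{\kappa\in K}\big\{w(Y(\kappa))+(x-y_i(\kappa))_+\big\}.
$$

*Then $\sum_{k=1}^m w(s_k)\le\sum_{i=1}^n\sum_{j=1}^N\psi_i(x_{i,j})$.*

*Proof.* We build a word letter by letter. At step $k$, let $z_i$ be the first unused entry of list $i$, which exists since $k\le N$. If $\psi_i(z_i)\ge w(s_k)$ for some $i$, let $e_k$ be such an $i$. Otherwise let $e_k=0$.

Consider a step with $e_k=0$, so that $z_i=x_{i,j_i(k)}$ and $\psi_i(z_i)<w(s_k)$ for all $i$. Let $\kappa_i$ attain the minimum defining $\psi_i(z_i)$, and let $\kappa=\max_i\kappa_i$. Since $w\ge0$ and each $y_i$ is increasing,

$$
\sum_{i=1}^n\psi_i(z_i)\ge w(Y(\kappa))+\sum_{i=1}^nz_i-Y(\kappa).
$$

For an index $i$ with $\kappa_i=\kappa$, we have $w(Y(\kappa))\le\psi_i(z_i)<w(s_k)$. Hence $Y(\kappa)<s_k$, and therefore $w(s_k)-w(Y(\kappa))\le s_k-Y(\kappa)$. Together these give

$$
w(s_k)\le\sum_{i=1}^n\psi_i(z_i)+\Big(s_k-\sum_{i=1}^nz_i\Big).
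$$

At a step with $e_k=i\ge1$, we have $w(s_k)\le\psi_i(z_i)$.

Now sum over $k$. The terms in parentheses have a non-positive sum by (4). Each list entry is used at most once, and $\psi_i\ge0$. The claim follows. $\square$

Let $T_i$ be the set of values in list $i$. Taking a word whose only zero is at position $k$ shows that $s_k\le\sum_i\max T_i$.

**Lemma 2.** *For functions $\varphi_i:T_i\to[0,\infty)$, define*

$$
\varphi(s)=\min\Big\{\sum_{i=1}^n\varphi_i(z_i):\ z_i\in T_i,\ \sum_{i=1}^nz_i\ge s\Big\},\qquad s\le\sum_{i=1}^n\max T_i .
$$

*Then*

$$
\sum_{k=1}^m\varphi(s_k)\le2\sum_{i=1}^n\sum_{j=1}^N\varphi_i(x_{i,j}). \tag{6}
$$

*Proof.* Subtracting $c_i=\min\varphi_i$ from each $\varphi_i$ lowers the left side of (6) by $m\sum_ic_i$ and the right side by $2N\sum_ic_i$. So we may assume that $\min\varphi_i=0$ for all $i$. Let $K$ be the finite set of values taken by $\varphi_1,\dots,\varphi_n$. It contains $0$.

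*Step 1: best responses under a cap.* For $\lambda\ge0$ and $\kappa\in K$, let

$$
H_i(\lambda,\kappa)=\max\{\lambda z-\varphi_i(z):\ z\in T_i,\ \varphi_i(z)\le\kappa\},
$$

and let $y_i(\lambda,\kappa)$ be the largest maximizer. The function $H_i(\cdot,\kappa)$ is convex and piecewise linear, vanishes at $0$, and has right derivative $y_i(\cdot,\kappa)$. Hence $y_i(\cdot,\kappa)$ is an increasing, right-continuous step function, and

$$
H_i(\lambda,\kappa)=\int_0^\lambda y_i(\mu,\kappa)\,d\mu. \tag{7}
$$

For $\lambda>0$, the function $y_i(\lambda,\cdot)$ is also increasing. To see this, let $\kappa<\kappa'$, $z=y_i(\lambda,\kappa)$ and $z'=y_i(\lambda,\kappa')$. If $\varphi_i(z')\le\kappa$, the two maxima coincide and $z'=z$. Otherwise $\lambda(z'-z)\ge\varphi_i(z')-\varphi_i(z)>0$.

Write $Y(\lambda,\kappa)=\sum_iy_i(\lambda,\kappa)$. For a constant $L>0$, define

$$
\Phi_\kappa(s)=\kappa+\int_0^L\big(s-Y(\lambda,\kappa)\big)_+\,d\lambda,\qquad \Phi=\min_{\kappa\in K}\Phi_\kappa .
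$$

These functions are continuous and piecewise linear, with slopes in $[0,L]$. For $s\le\sum_i\min T_i$, we have $\Phi_\kappa(s)=\kappa$ and $\Phi(s)=0$.

*Step 2: for $L$ large enough, $\varphi(s_k)\le\Phi(s_k)$ for all $k$.* There are finitely many pairs $(k,\kappa)$. It therefore suffices to fix $s=s_k$ and $\kappa$, and to show that $\varphi(s)\le\Phi_\kappa(s)$ for all large $L$.

If $Y(\lambda,\kappa)<s$ for every $\lambda$, then $\Phi_\kappa(s)\to\infty$ as $L\to\infty$, because $Y$ takes finitely many values. Otherwise let $\lambda^*$ be the smallest $\lambda\ge0$ with $Y(\lambda,\kappa)\ge s$, and take $L\ge\lambda^*$. If $\lambda^*=0$, then $\varphi(s)=0$.

Suppose that $\lambda^*>0$. Both $y_i(\lambda^*-,\kappa)$ and $y_i(\lambda^*,\kappa)$ are maximizers at $\lambda^*$. The former have a sum below $s$, and the latter have a sum of at least $s$. Switch the coordinates from the former to the latter one at a time, and let $(z_1,\dots,z_n)$ be the last vector with a sum below $s$. The next switch adds at most $\kappa$ to the cost. By (7),

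$$
\varphi(s)\le\kappa+\sum_{i=1}^n\varphi_i(z_i)
=\kappa+\lambda^*\sum_{i=1}^nz_i-\int_0^{\lambda^*}Y(\lambda,\kappa)\,d\lambda
\le\kappa+\int_0^{\lambda^*}\big(s-Y(\lambda,\kappa)\big)\,d\lambda\le\Phi_\kappa(s).
$$

We fix such an $L$ from now on.

*Step 3: slicing $\Phi$ by its slope.* For $\lambda\in(0,L)$, define

$$
w_\lambda(s)=\int_{-\infty}^s\mathbb 1_{\{\Phi'(v)>\lambda\}}\,dv,\qquad
\psi_{i,\lambda}(x)=\min_{\kappa\in K}\big\{w_\lambda(Y(\lambda,\kappa))+(x-y_i(\lambda,\kappa))_+\big\}.
$$

Each $w_\lambda$ is finite, non-negative, increasing and 1-Lipschitz, and $\Phi=\int_0^Lw_\lambda\,d\lambda$. By Step 1, Lemma 1 applies for each $\lambda$. Integrating its conclusion and using Step 2, we obtain

$$
\sum_{k=1}^m\varphi(s_k)\le\sum_{i=1}^n\sum_{j=1}^N\int_0^L\psi_{i,\lambda}(x_{i,j})\,d\lambda .
$$

It remains to show that $\int_0^L\psi_{i,\lambda}(x)\,d\lambda\le2\varphi_i(x)$ for $x\in T_i$. Choose $\kappa=\varphi_i(x)$ in the minimum defining $\psi_{i,\lambda}(x)$. It is then enough to prove that

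$$
\int_0^L\big(x-y_i(\lambda,\kappa)\big)_+\,d\lambda\le\kappa
\qquad\text{and}\qquad
\int_0^Lw_\lambda\big(Y(\lambda,\kappa)\big)\,d\lambda\le\kappa. \tag{8}
$$

*Step 4: proof of (8).* The set of $\lambda\in(0,L)$ with $y_i(\lambda,\kappa)<x$ is an interval $(0,\lambda_0)$, possibly empty. By (7), the first integral equals $\lambda_0x-H_i(\lambda_0,\kappa)$. This is at most $\varphi_i(x)=\kappa$, because $x$ is feasible in the definition of $H_i(\lambda_0,\kappa)$.

For the second integral, note that for almost every $v$,

$$
\Phi_\kappa'(v)=\mathrm{Leb}\{\lambda\in(0,L):Y(\lambda,\kappa)<v\}. \tag{9}
$$

Since $Y$ increases in $\lambda$, the set $\{\lambda\in(0,L):Y(\lambda,\kappa)\ge v\}$ equals $(\Phi_\kappa'(v),L)$ up to an endpoint. By Fubini's theorem,

$$
\int_0^Lw_\lambda\big(Y(\lambda,\kappa)\big)\,d\lambda=\int_{\mathbb R}\big(\Phi'(v)-\Phi_\kappa'(v)\big)_+\,dv. \tag{10}
$$

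The right side is the total upward variation of $\Phi-\Phi_\kappa$.

Since $Y$ increases in its second argument, (9) shows that $\Phi_{\kappa'}-\Phi_\kappa$ is increasing for $\kappa'\le\kappa$ and decreasing for $\kappa'\ge\kappa$. Hence $\Phi-\Phi_\kappa$ is the minimum of an increasing function and a decreasing function, so it first increases and then decreases. It equals $-\kappa$ far to the left and never exceeds $0$. Its upward variation is therefore at most $\kappa$. This proves (8), and with it the lemma. $\square$

**Lemma 3.** *There are random variables $X_i$, each uniformly distributed on list $i$, such that $\mathbb P(\sum_iX_i\ge s_k)\ge k/(2N)$ for $k=1,\dots,m$.*

*Proof.* Let $\nu_i=\sum_{j=1}^N\delta_{x_{i,j}}$. Consider all choices of probability measures $\pi_1,\dots,\pi_m$ on $T_1\times\dots\times T_n$ such that $\pi_k$ is supported on $\{\sum_iz_i\ge s_k\}$. The $n$-tuples of marginals of $\pi=\sum_k\pi_k$ form a nonempty compact convex set in a finite-dimensional space.

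Suppose that no such tuple is bounded above by $(2\nu_1,\dots,2\nu_n)$. Strict separation then gives functions $\varphi_i\ge0$ such that

$$
\sum_{k=1}^m\int\sum_{i=1}^n\varphi_i(z_i)\,d\pi_k>2\sum_{i=1}^n\int\varphi_i\,d\nu_i
$$

for every choice of the $\pi_k$. The minimum of the left side is $\sum_k\varphi(s_k)$, which contradicts Lemma 2.

Hence, for some choice, the measure $\pi/(2N)$ has marginals bounded by $\nu_i/N$. The $n$ leftover marginals all have mass $1-m/(2N)>0$. Add to $\pi/(2N)$ their product, rescaled to this mass. The result is a probability measure with marginals $\nu_i/N$. Each of $\pi_1,\dots,\pi_k$ is supported on $\{\sum_iz_i\ge s_k\}$, so this event has probability at least $k/(2N)$. $\square$

*Proof of Theorem 2.* Let $N$ be large, put $\varepsilon=1/(N+1)$, and let $m$ be the largest integer with $(m+n)\varepsilon<p$. Then $1\le m\le N$. Set

$$
x_{i,j}=q_i(j\varepsilon),\quad j=1,\dots,N,\qquad s_k=g\big((k+n)\varepsilon\big),\quad k=1,\dots,m.
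$$

To verify (4), take a word with $\ell\ge1$ zeros, and let $b_i$ be as in (5). Define a schedule by $\beta=\ell\varepsilon$ and

$$
a_i(u)=(1+b_i(t))\,\varepsilon\qquad\text{for }u\in\big((t-1)\varepsilon,t\varepsilon\big],\quad t=1,\dots,\ell .
$$

It satisfies $\beta+a(\beta)\le(m+n)\varepsilon<p$. Let the $t$-th zero stand at position $k$. For $u$ in the $t$-th interval, (5) gives

$$
u+a_i(u)\ge j_i(k)\,\varepsilon,\qquad u+a(u)\le(k+n)\,\varepsilon .
$$

Thus $q_i(u+a_i(u))\le x_{i,j_i(k)}$ and $g(u+a(u))\ge s_k$, and (2) implies (4).

Let $(X_1^N,\dots,X_n^N)$ be given by Lemma 3, with sum $S^N$. As $N\to\infty$, the law of $X_i^N$ converges weakly to the law with quantile function $q_i$. The joint laws are therefore tight, and a subsequence converges to the law of a coupling of $q_1,\dots,q_n$. Let $S$ be its sum.

Fix $\gamma\in(0,p)$ and put $k=\lfloor\gamma/\varepsilon\rfloor-n$. For large $N$, we have $1\le k\le m$ and $s_k\ge g(\gamma)$. Hence

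$$
\mathbb P\big(S^N\ge g(\gamma)\big)\ge \frac{k}{2N}\longrightarrow\frac\gamma2 .
$$

Since $[g(\gamma),\infty)$ is closed, the portmanteau theorem gives $\mathbb P(S\ge g(\gamma))\ge\gamma/2$. The subsequence does not depend on $\gamma$, so this holds for all $\gamma\in(0,p)$.

Finally, for $\gamma<\gamma'<p$ we have $\mathbb P(S\ge g(\gamma'))>\gamma/2$, and so $\mathrm{VaR}_{\gamma/2}(S)\ge g(\gamma')$. Letting $\gamma'\downarrow\gamma$ completes the proof of (3). $\square$

## Appendices

### A Proofs of Theorem 1 and Corollary 1

Write $\lambda_1(A)\ge\dots\ge\lambda_N(A)$ for the eigenvalues of a Hermitian $N\times N$ matrix. Thompson and Freede (1971) prove that

$$
\sum_{t=1}^\ell\lambda_{i_t+j_t-t}(A+A')\le\sum_{t=1}^\ell\lambda_{i_t}(A)+\sum_{t=1}^\ell\lambda_{j_t}(A')
$$

whenever $1\le i_1<\dots<i_\ell$, $1\le j_1<\dots<j_\ell$ and $i_\ell+j_\ell-\ell\le N$. Let $b_1,\dots,b_n$ be increasing sequences of non-negative integers with sum $b$, and suppose that $\ell+b(\ell)\le N$. Induction on $n$ gives

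$$
\sum_{t=1}^\ell\lambda_{t+b(t)}\Big(\sum_{i=1}^nA_i\Big)\le\sum_{i=1}^n\sum_{t=1}^\ell\lambda_{t+b_i(t)}(A_i). \tag{11}
$$

*Proof of Theorem 1.* Take independent copies of $(X_1,\dots,X_n)$, on another probability space if necessary. Let $A_i$ be the diagonal matrix of the first $N$ observations of $X_i$. Given a schedule with $\beta+a(\beta)<1$, apply (11) with $\ell=\lfloor N\beta\rfloor$ and $b_i(t)=\lfloor Na_i(t/N)\rfloor$, and divide by $N$.

Almost surely, the empirical quantile functions converge at every continuity point of their limits, also along converging arguments. For almost every $u\in(0,\beta)$, the $a_i$ are continuous at $u$, and the points $u+a_i(u)$ and $u+a(u)$ are such continuity points. For large $N$, all indices divided by $N$ lie in a fixed compact subset of $(0,1)$, so the terms remain bounded. Dominated convergence gives (2) with $g=q_S$. $\square$

*Proof of Corollary 1.* By (5) and (11), the eigenvalue lists satisfy (4) with $m=N$, and Lemma 3 applies.

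For sharpness, let $P$ be the orthogonal projection of $\mathbb R^n$ onto the hyperplane with coordinate sum zero. Let $v_i$ be the image under $P$ of the $i$-th unit vector. On this hyperplane, the matrices $A_i=v_iv_i^\top$ sum to the identity. Each has the eigenvalue $1-1/n$ once, and its other eigenvalues are zero. These are the data of Theorem 3 (i) with $p=1$. $\square$

### B Proof of Theorem 3

(i) For $j=1,\dots,n$, let $X_j=0$, and let the other $n-1$ risks be indicators of disjoint events of probability $p/(n-1)$. Their sum has quantile function $g$. Averaging the tuples of quantile functions over $j$ gives $(q_1,\dots,q_n,g)$.

In a coupling of $q_1,\dots,q_n$, the event $\{S\ge1\}$ requires at least two nonzero risks. The expected number of nonzero risks is $np/(n-1)$. Hence $2\,\mathbb P(S\ge1)\le np/(n-1)$.

(ii) We may assume that $C$ is a positive integer. Put

$$
D=4C,\qquad r=4C+1,\qquad M=3D^r,\qquad n=2D^r+1,
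$$

and let $u_k=D^{-k}$ for $k=1,\dots,r$ and $u_{r+1}=0$. On $(0,1)$, define

$$
g=\sum_{k=1}^r(kM+D^k)\,\mathbb 1_{[u_{k+1},u_k)},\qquad
q_1=\sum_{k=1}^rkM\,\mathbb 1_{[2u_{k+1},2u_k)},\qquad
q_2=\dots=q_n=\mathbb 1_{(0,u_r)} .
$$

We first verify (2) for a constant schedule $(\alpha_1,\dots,\alpha_n)$. The function $g-q_1$ has three kinds of pieces:

- On $[2u_{k+1},u_k)$ it equals $D^k$, and its integral there is at most $1$.
- On $[u_k,2u_k)$ it is at most $-2D^r$, and its integral there is at most $-2$.
- On $[2u_1,1)$ it vanishes.

Pieces of the first two kinds alternate, and $g-q_1\le1/u_r$ everywhere. So the integral of $g-q_1$ over any interval of length $\beta$ is at most $\theta=\min\{1,\beta/u_r\}$. On the other hand, $(n-1)u_r=2$ and $\sum_i\alpha_i<1$, so

$$
\sum_{i=2}^n\int_0^\beta q_i(t+\alpha_i)\,dt=\sum_{i=2}^n\min\{\beta,(u_r-\alpha_i)_+\}\ge\theta\sum_{i=2}^n(u_r-\alpha_i)_+\ge\theta .
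$$

Since $g(t+\sum_i\alpha_i)\le g(t+\alpha_1)$, inequality (2) follows.

Now suppose that a coupling satisfies $\mathbb P(S\ge g(\gamma))\ge\gamma/C$ for all $\gamma$. Letting $\gamma\uparrow u_k$ gives $\mathbb P(S\ge kM+D^k)\ge u_k/C$. Write $T=X_2+\dots+X_n$, so that $0\le T<M$ and $\mathbb E[T]=2$. Then

$$
\{S\ge kM+D^k\}\subset\{X_1\ge(k+1)M\}\cup\{X_1=kM,\ T\ge D^k\}.
$$

The first event on the right has probability $2u_{k+1}\le u_k/(2C)$. Hence the second has probability at least $u_k/(2C)$. The second events are disjoint for different $k$, and therefore $\mathbb E[T]\ge r/(2C)>2$, a contradiction. $\square$

### C Proof of Theorem 4

Part (i) follows from Theorem 1, because increasing the $q_i$ preserves (2).

For (ii), Theorem 2 gives a coupling $(Z_1,\dots,Z_n)$ whose sum satisfies $q_S(\gamma/2)\ge q_X(\gamma)$ for all $\gamma\in(0,1)$. Choose a uniform random variable $U$ with $S=q_S(U)$ almost surely (Föllmer and Schied (2016, Lemma A.32)). Let $\mathbb Q=\mathbb P(\,\cdot\mid U<1/2)$.

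Under $\mathbb Q$, the variable $2U$ is uniform. Hence $X'=q_X(2U)$ has the law of $X$, and $\sum_iZ_i\ge X'$. Moreover,

$$
\mathbb Q\big(Z_i>q_i(\gamma/2)\big)\le2\,\mathbb P\big(Z_i>q_i(\gamma/2)\big)\le\gamma .
$$

Use the uniform variable independent of $X$ to sample from the $\mathbb Q$-conditional law of $(Z_1,\dots,Z_n)$ given $X'$. This yields $(W_1,\dots,W_n)$ such that $(X,W_1,\dots,W_n)$ has the $\mathbb Q$-law of $(X',Z_1,\dots,Z_n)$.

Set $X_i=W_i$ for $i<n$, and $X_n=X-\sum_{i<n}W_i$. Then $X_n\le W_n$, so this allocation satisfies $\mathrm{VaR}_\gamma(X_i)\le q_i(\gamma/2)$ for all $i$ and $\gamma$. It is bounded when $X$ and the $q_i$ are bounded. $\square$
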